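\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{On Stochastic Monotonicity of Learning Curves\\ for Maximum Likelihood Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sellke and Yin \cite{SY25} proved that the expected forward KL error of the Gaussian maximum likelihood estimator decreases with the sample size $n$.
We show that the entire distribution of the error decreases, and that it still does so after the error is multiplied by $n$.
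In every dimension, with known or unknown mean, each tail probability of $2n$ times the KL error falls strictly to its chi-squared limit, starting from the first $n$ at which the estimator exists.
This includes the sample sizes for which the expected error is infinite, and the factor $n$ has the largest possible order.
The same holds for reverse KL divergence and for every convex combination of the two directions.
We also treat Gamma scale estimation and linear regression with Gaussian design, and we strengthen the complete monotonicity theorem of \cite{SY25} by a factor of $n$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A \emph{learning curve} records the error of an estimator against the number of samples it has seen.
One would like the curve to go down, but this can fail even for very simple estimators \cite{VML19,LVM19}.
Viering, Mey and Loog \cite{VML19} therefore asked whether maximum likelihood is monotone when it fits the variance of a correctly specified Gaussian; the survey \cite{VL22} poses the question for well-specified models in general.
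Sellke and Yin \cite{SY25} settled the Gaussian case in all dimensions, by writing the expected Kullback--Leibler (KL) divergence in terms of digamma functions and differentiating.

Their theorem concerns an average over training sets, and an average says little about the guarantee available from one training set.
It does not exclude that the median error, or the chance of missing a prescribed accuracy, goes up when a sample is added.
For a centered Gaussian in $\R^d$ it also gives no comparison between $n=d$ and $n=d+1$, where the error is almost surely finite but has infinite mean.
This leads to a stronger form of the question:

\begin{center}
\parbox{0.85\textwidth}{\emph{Does each additional sample improve every quantile of the error of the maximum likelihood estimator? If so, by how much?}}
\end{center}

There is no general reason for a positive answer.
The expected reverse KL error is monotone in exponential families by convexity \cite[Proposition 1.5]{SY25}.
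Yet for a fair coin this error vanishes with positive probability when $n$ is even, and never when $n$ is odd.

We prove that for Gaussians the answer is yes: passing from $n$ to $n+1$ samples multiplies every quantile by a factor strictly less than $n/(n+1)$.
The proof has two parts.
The first is an exact joint representation of the trace, determinant and inverse trace of a Wishart matrix, in which independent variables interact only with their nearest neighbors.
The second is an inequality for a single Gamma variable, to which the representation reduces the problem in every dimension.

\subsection*{Statement on AI Assistance}

The results and text of this paper were produced by an AI model.
The proofs use no numerical computation, and they have not yet been checked by a human reader.

\subsection{Main Results}

Let $P_*$ be a member of a parametric family, and let $\widehat P_n$ be the member fitted by the maximum likelihood estimator (MLE) to $n$ IID samples from $P_*$.

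\medskip
\noindent\textbf{Losses and stochastic order.}
For $\lambda\in[0,1]$, define the random loss
\[
L_n^{\lambda}:=\lambda\,\KL(P_*\,\|\,\widehat P_n)+(1-\lambda)\,\KL(\widehat P_n\,\|\,P_*).
\]
The case of main interest is $\lambda=1$, the forward KL divergence or excess log loss.
Its mean $\mathcal E_n:=\E[L_n^1]$ is the learning curve studied in \cite{VML19,SY25}.
The choices $\lambda=0$ and $\lambda=1/2$ give the reverse and symmetrized divergences.
For nonnegative random variables we write
\[
T\succ T'\qquad\text{if}\qquad \PP(T>t)>\PP(T'>t)\quad\text{for all }t>0.
\]

\medskip
\noindent\textbf{Gaussian models.}
First let $X_i\sim\mathcal N(0,\Sigma_*)$ in $\R^d$, with $\Sigma_*$ positive definite and unknown.
The MLE exists almost surely if $n\ge d$, when it equals $\frac1n\sum_iX_iX_i^\top$, and it does not exist if $n<d$.

\begin{theorem}
\label{thm:main}
In the centered Gaussian model, fix $d\ge1$, $\Sigma_*$ and $\lambda\in[0,1]$, and let $\nu=d(d+1)/2$.
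For every $n\ge d$,
\begin{equation}
\label{eq:main}
2n\,L_n^\lambda\;\succ\;2(n+1)\,L_{n+1}^\lambda\;\succ\;\chi^2_\nu .
\end{equation}
\end{theorem}

Next let $X_i\sim\mathcal N(\mu_*,\Sigma_*)$ with both parameters unknown.
The MLE consists of the sample mean $\bar X$ and the matrix $\frac1n\sum_i(X_i-\bar X)(X_i-\bar X)^\top$, and it requires $n\ge d+1$.

\begin{theorem}
\label{thm:full}
In the Gaussian model with unknown mean, fix $d\ge1$, $(\mu_*,\Sigma_*)$ and $\lambda\in[0,1]$.
Then \eqref{eq:main} holds for every $n\ge d+1$, with $\nu=d(d+3)/2$.
\end{theorem}

Integrating the tails in \eqref{eq:main} with $\lambda=1$ gives
\[
\mathcal E_{n+1}<\frac{n}{n+1}\,\mathcal E_n
\]
whenever $\mathcal E_n$ is finite.
This already sharpens the inequality $\mathcal E_{n+1}<\mathcal E_n$ of \cite[Theorems 1.1 and 1.2]{SY25}.
More generally, $\E[f(nL_n^\lambda)]$ is nonincreasing in $n$ for every nondecreasing $f\ge0$.
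Confidence statements can also be carried forward with no loss in constants: if the error at sample size $n$ is at most $t$ with a given probability, then at any larger size $n'$ it is at most $tn/n'$ with higher probability.

Both theorems cover every sample size at which the MLE exists.
They are also sharp in the rate, because $2nL_n^\lambda$ converges in law to $\chi^2_\nu$ (for $\lambda=0$ this is Wilks' theorem \cite{Wil38}).
Thus $\chi^2_\nu$ cannot be replaced in \eqref{eq:main} by a stochastically larger law.
Moreover, if $c_n>0$ and $c_nL_n^\lambda$ is stochastically nonincreasing, then this sequence is tight, which forces $c_n=O(n)$.

\medskip
\noindent\textbf{Gamma-family scale estimation.}
Let $X_i\sim\mathrm{Gamma}(\alpha,\theta_*)$ with known shape $\alpha$ and unknown scale $\theta_*$.
Here $\mathcal E_n$ is infinite when $n\alpha\le1$ \cite[Theorem 1.3]{SY25}, but stochastic monotonicity needs no such restriction.

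\begin{theorem}
\label{thm:gamma}
In the Gamma scale model, fix $\alpha,\theta_*>0$ and $\lambda\in[0,1]$.
Then \eqref{eq:main} holds for every $n\ge1$, with $\nu=1$.
\end{theorem}

\medskip
\noindent\textbf{Linear regression.}
Suppose we observe covariates $X_i\sim\mathcal N(0,\Sigma_*)$ in $\R^d$, together with responses whose conditional law is $\mathcal N(\beta_*^\top X_i,\sigma_*^2)$.
Both $\beta_*$ and $\sigma_*^2>0$ are fitted by maximum likelihood.
The excess log loss in predicting the response at a fresh covariate $X$ is
\[
L_n^{\mathrm{reg}}:=\E_X\Big[\KL\big(\mathcal N(\beta_*^\top X,\sigma_*^2)\,\|\,\mathcal N(\widehat\beta_n^\top X,\widehat\sigma_n^2)\big)\Big].
\]

\begin{theorem}
\label{thm:reg}
For every $d\ge1$ and $n\ge d+1$, the relations \eqref{eq:main} hold with $L^{\mathrm{reg}}$ in place of $L^\lambda$ and with $\nu=d+1$.
\end{theorem}

Theorems~\ref{thm:main}--\ref{thm:reg} are proved in Section~\ref{sec:gaussian}, using the comparison developed in Sections~\ref{sec:prelim} and~\ref{sec:comparison}.

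\medskip
\noindent\textbf{Complete monotonicity.}
In the first three models, the formulas of \cite{SY25} (recalled in Section~\ref{sec:cm}) extend $\mathcal E_n$ to a function $\mathcal E(x)$ on $(d+1,\infty)$, $(d+2,\infty)$ and $(1/\alpha,\infty)$ respectively.
By \cite[Theorem 1.4]{SY25}, this function is completely monotone, meaning that its derivatives alternate in sign.
That property also survives multiplication by the sample size.

\begin{theorem}
\label{thm:cm}
In each of the settings of Theorems~\ref{thm:main}, \ref{thm:full} and \ref{thm:gamma},
\[
(-1)^j\frac{d^j}{dx^j}\Big(x\,\mathcal E(x)-\frac\nu2\Big)>0
\]
for all integers $j\ge0$ and all $x$ in the domain of $\mathcal E$.
\end{theorem}

Since $1/x$ is completely monotone and products preserve the property, Theorem~\ref{thm:cm} implies the complete monotonicity of $\mathcal E$.

\subsection{Other Related Work}

The closest earlier work is \cite{SY25}.
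The expected forward KL error for a centered Gaussian had also been computed and bounded by Le Priol, Kunstner, Scieur and Lacoste-Julien \cite{LKSL21}.
A different line of research modifies the learning rule in order to make its expected error monotone \cite{Pes22,BDK22}.
A precedent for our factor $n/(n+1)$ is the theorem of Kagan, Yu, Barron and Madiman \cite{KYBM13} that $n$ times the variance of the Pitman location estimator is nonincreasing.

In one dimension, the dependence of Gamma probabilities on the shape parameter has been studied from several angles.
See Ghosh \cite{Gho73} for chi-squared, $F$ and $t$ laws, Kagan and Malinovsky \cite{KM12} for lengths of confidence intervals, and Pinelis \cite{Pin20} for centered tails.
Harremo\"es \cite{Har16} gives stochastic comparisons for the signed root of the Gamma log-likelihood ratio.
These are one-sided relatives of the case $\lambda=0$ of Theorem~\ref{thm:gamma}, and they correspond to the positivity of the function $w$ in Lemma~\ref{lem:w}.
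For a two-sided loss the two tails can move in opposite directions, and the work lies in comparing their rates of change.

For $\lambda=0$, the variable $2nL_n^\lambda$ is a likelihood ratio statistic, and its decomposition into independent Beta and Gamma contributions is classical; see \cite{And03}.
The forward divergence is harder because it contains the trace of an inverse Wishart matrix.
We handle this trace by successive rotations, an idea taken from the bidiagonal models of Silverstein \cite{Sil85} and Dumitriu and Edelman \cite{DE02}.
In those models the inverse trace involves products of arbitrarily many entries, whereas our choice of rotations leaves only neighboring terms.

\section{Gamma and Beta distributions}
\label{sec:prelim}

Three functions on $\R$ appear throughout:
\begin{equation}
\label{eq:rkv}
r(u):=e^u-1-u,\qquad
k(u):=\frac u2\coth\frac u2-1,\qquad
v(u):=\frac{r(u)}{r'(u)}=1-\frac{u}{e^u-1}=\frac u2-k(u),
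\end{equation}
with $k(0)=v(0)=0$. All three are smooth.

\begin{lemma}
\label{lem:k}
The function $k$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $k(u)=K(u^2)$, where $K$ is increasing and concave on $[0,\infty)$ and $K(0)=0$.
Moreover $K(z)\le z/12$ for all $z\ge0$, and $K(z)\ge z/18$ for $0\le z\le3/2$.
\item $e^{-u}k''(u)$ is positive and strictly decreasing on $\R$. Also $|k'|<1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The partial fraction expansion of $\coth$ gives
\begin{equation}
\label{eq:partial}
K(z)=\sum_{j\ge1}\frac{2z}{z+4\pi^2j^2}.
\end{equation}
Each term is increasing and concave.
Since $\sum_j 2/(4\pi^2j^2)=1/12$, we also get $\frac z{12}\big(1+\frac z{4\pi^2}\big)^{-1}\le K(z)\le\frac z{12}$.
This proves (a).

For (b), put $s=e^u$. Differentiating $k(u)=u/(e^u-1)+u/2-1$ twice yields
\[
e^{-u}k''(u)=\frac{(s+1)\log s-2(s-1)}{(s-1)^3}=\int_0^1\frac{\theta(1-\theta)}{(1-\theta+\theta s)^2}\,d\theta,
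\]
where the integral is evaluated by substituting for $1-\theta+\theta s$.
It is positive and strictly decreasing in $s$.
Hence $k'$ is strictly increasing, and its limits at $\pm\infty$ are $\pm1/2$.
\end{proof}

Let $\psi=\Gamma'/\Gamma$. Binet's formula \cite[Equation 5.9.13]{DLMF} can be written as
\begin{equation}
\label{eq:binet}
\log m-\psi(m)=\int_0^\infty e^{-mt}\Big(\frac1{1-e^{-t}}-\frac1t\Big)dt
=\int_0^\infty e^{-mt}\Big(\frac12+\frac{k(t)}t\Big)dt,\qquad m>0.
\end{equation}

\begin{lemma}
\label{lem:eps}
For $m>0$ let $\varepsilon_m:=m(\log m-\psi(m))-\frac12$.
Then $\varepsilon_m>0$, and
\[
\frac{k(t)}{t}\le\varepsilon_m+m\,k(t)\qquad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
Since $k$ is convex with $k(0)=0$, the positive function $k(s)/s$ is nondecreasing on $(0,\infty)$.
By \eqref{eq:binet},
\[
\varepsilon_m=\int_0^\infty me^{-ms}\frac{k(s)}s\,ds\ge e^{-mt}\frac{k(t)}t\ge(1-mt)\frac{k(t)}t.\qedhere
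\]
\end{proof}

If $G\sim\mathrm{Gamma}(m,1)$, then $U=\log(G/m)$ has density
\[
p_m(u)=\frac{m^me^{-m}}{\Gamma(m)}\,e^{-mr(u)},\qquad u\in\R.
\]
In particular $\log(\chi^2_n/n)\sim p_{n/2}$.
Let $F_m$ be the distribution function of $p_m$.
The next lemma describes how it moves with $m$.

\begin{lemma}
\label{lem:w}
Fix $m>0$ and define
\[
w(u):=\frac1{p_m(u)}\int_u^\infty\big(\varepsilon_m+k'(s)\big)p_m(s)\,ds.
\]
Then
\begin{align}
\label{eq:dF}
m\,\partial_mF_m&=(v-w)\,p_m,\\
\label{eq:ode}
w'&=mr'w-\varepsilon_m-k'.
\end{align}
Moreover, $w$ is positive and strictly decreasing on $\R$.
\end{lemma}

\begin{proof}
Write $p=p_m$ and $\varepsilon=\varepsilon_m$.
Equation \eqref{eq:ode} follows from $p'=-mr'p$.
Next, we have $m\,\partial_mp=(\frac12+\varepsilon-mr)p$ and $(vp)'=(\frac12-k'-mr)p$, so
\[
m\,\partial_mp=(vp)'+(\varepsilon+k')p.
\]
All terms decay exponentially at $\pm\infty$, locally uniformly in $m$.
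Integrating over $\R$ shows that $\int(\varepsilon+k')p=0$.
Integrating over $(-\infty,u]$ then gives \eqref{eq:dF}.

Thus $pw$ tends to $0$ at both $\pm\infty$.
Its derivative $-(\varepsilon+k')p$ changes sign exactly once, from positive to negative, because $k'$ is strictly increasing.
Hence $w>0$.

For monotonicity, consider $pw'=mr'pw-(\varepsilon+k')p$.
This tends to $0$ at $-\infty$, where $r'$ is bounded.
It also tends to $0$ at $+\infty$, because $k'$ is bounded and $mr'(u)\int_u^\infty p\le\int_u^\infty mr'p=p(u)$.
Differentiating \eqref{eq:ode} gives
\begin{equation}
\label{eq:second}
(pw')'(u)=p(u)\,e^u\big(mw(u)-e^{-u}k''(u)\big).
\end{equation}
Suppose the open set $\{w'>0\}$ has a component $I$, possibly unbounded.
Then $pw'$ is positive on $I$ and tends to $0$ at both ends of $I$.
So $(pw')'$ is positive at some point of $I$ and negative at a later point of $I$.
But the last factor in \eqref{eq:second} is increasing on $I$, by Lemma~\ref{lem:k}(b).
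This contradiction shows that $w'\le0$.
If $w$ were constant on an interval, then \eqref{eq:second} would make $e^{-u}k''(u)$ constant there, which is impossible.
\end{proof}

We will use the following standard fact several times.
If $A\sim\chi^2_i$ and $B\sim\chi^2_j$ are independent, then $A+B\sim\chi^2_{i+j}$ is independent of $A/(A+B)\sim\mathrm{Beta}(i/2,j/2)$.
The Beta variables produced in this way are easy to compare.

\begin{lemma}
\label{lem:beta}
Fix $b>0$ and $a\ge\max\{0,(b-1)/2\}$.
For $m>a$, let $e^{-V}\sim\mathrm{Beta}(m-a,b)$.
Then $mV$ is stochastically nonincreasing in $m$.
\end{lemma}

\begin{proof}
The density $f_m(y)$ of $mV$ is proportional to $e^{-y+ay/m}(1-e^{-y/m})^{b-1}$ on $(0,\infty)$. Therefore
\[
\partial_y\log f_m(y)=-1+\frac{\zeta(y/m)}{y},\qquad \zeta(t):=at+(b-1)\frac{t}{e^t-1}.
\]
For $t>0$, the derivative of $t/(e^t-1)$ is $k'(t)-\frac12\in(-\frac12,0)$.
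The assumption on $a$ thus makes $\zeta$ nondecreasing.
So $f_m/f_{m'}$ is nondecreasing whenever $m<m'$, which implies the stochastic order.
\end{proof}

\section{Stochastic comparison in the shape parameter}
\label{sec:comparison}

Fix $\lambda\in[0,1]$. For $\delta\ge0$ define
\[
\varphi_\delta(u):=\lambda\,r(\delta-u)+(1-\lambda)\,r(u),
\qquad
g_\delta(u):=\delta-v(u)-v(\delta-u)=\frac\delta2+k(u)+k(\delta-u).
\]
Both functions are nonnegative, and $\varphi_\delta$ is strictly convex and tends to infinity at $\pm\infty$.
Each coordinate of a Gaussian vector will contribute a term $\varphi_\delta(U)$ to the loss, where $U\sim p_m$ and the shift $\delta$ is random and of order $1/m$.

\subsection{An Inequality at Two Endpoints}

The sublevel sets of $\varphi_\delta$ are intervals.
The following lemma will show that, as $m$ grows, more probability enters such an interval on the left than leaves it on the right.

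\begin{lemma}
\label{lem:endpoints}
Let $m>0$ and $\delta\ge0$, and let $u_-<u_+$ satisfy $\varphi_\delta(u_-)=\varphi_\delta(u_+)$.
Write $p_\pm,w_\pm,g_\pm$ for the values of $p_m,w,g_\delta$ at $u_\pm$. Then
\[
p_-\ge p_+,\qquad p_-w_->p_+w_+,\qquad p_-(w_-+g_-)>p_+(w_++g_+).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: locating the endpoints.}
Write $u_\pm=\delta+c\pm h$ with $h>0$, and let $\rho=\rho(h):=\log(\sinh(h)/h)>0$. Then
\[
\Delta:=r(u_+)-r(u_-)=2h\big(e^{\delta+c+\rho}-1\big),\qquad
\widetilde\Delta:=r(\delta-u_-)-r(\delta-u_+)=2h\big(e^{\rho-c}-1\big).
\]
The two exponents add up to $\delta+2\rho>0$, so at least one of $\Delta,\widetilde\Delta$ is positive.
The hypothesis says that $(1-\lambda)\Delta=\lambda\widetilde\Delta$, which rules out one being positive and the other negative.
Hence
\begin{equation}
\label{eq:location}
\Delta\ge0\qquad\text{and}\qquad c\le\rho.
\end{equation}
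In particular $p_-=e^{m\Delta}p_+\ge(1+m\Delta)p_+\ge p_+$.
Together with Lemma~\ref{lem:w}, this gives the first two claims.

\medskip
\emph{Step 2: eliminating $w$.}
Since $\Delta\ge0$ and $r$ is strictly decreasing on $(-\infty,0]$, we have $u_+>0$.
Let $u_0=\max\{u_-,0\}$.
Because $w$ is strictly decreasing, $r'(u)(w(u)-w(u_0))<0$ for all $u\in[u_-,u_+]$ other than $u_0$.
Therefore
\[
\int_{u_-}^{u_+}r'(u)w(u)\,du<w(u_0)\Delta\le w_-\Delta.
\]
Integrating \eqref{eq:ode} over $[u_-,u_+]$ now gives
\[
(1+m\Delta)w_--w_+>2h\varepsilon_m+k(u_+)-k(u_-).
\]
Since $k$ is even, we also have
\[
g_+-g_-=k(u_+)-k(u_-)+k(h+c)-k(h-c).
\]
Combining these with $p_-\ge(1+m\Delta)p_+$, we obtain
\[
\frac{p_-(w_-+g_-)-p_+(w_++g_+)}{p_+}>2h\varepsilon_m+m\Delta g_--\big(k(h+c)-k(h-c)\big).
\]
It therefore suffices to prove
\begin{equation}
\label{eq:elementary}
\frac{k(h+c)-k(h-c)}{2h}\le\varepsilon_m+m\,\frac{\Delta g_-}{2h}.
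\end{equation}

\medskip
\emph{Step 3: eliminating $m$.}
If $c\le0$, then $|h+c|\le h-c$ and the left side of \eqref{eq:elementary} is at most $0$.
So assume $c>0$. By \eqref{eq:location}, $c\le\rho<h$.
As $K$ is concave, its average slope on $[(h-c)^2,(h+c)^2]$ is at most its average slope on $[0,4c^2]$.
Multiplying this inequality by $2c$ and applying Lemma~\ref{lem:eps} gives
\[
\frac{k(h+c)-k(h-c)}{2h}\le\frac{k(2c)}{2c}\le\varepsilon_m+m\,k(2c).
\]
Since $k(2c)\le c^2/3$, it remains to show that $\Delta g_-/(2h)\ge c^2/3$.

\medskip
\emph{Step 4: the remaining estimate.}
By \eqref{eq:location} and the bound $|k'|<1/2$,
\[
\frac{\Delta}{2h}\ge e^{2c}-1\ge2c(1+c),
\qquad
g_-=\frac\delta2+k(\delta+c-h)+k(h-c)\ge2k(h-c).
\]
We claim that $(h-c)^2\ge z$, where $z:=\frac{3c}{2(1+c)}$.
Recall that $\rho(h)\le h^2/6$, and note that $h-\rho(h)$ is increasing because $\rho'(h)=\coth h-1/h<1$.
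If $h\le3$, then $c\le h^2/6\le h/2$, so $(h-c)^2\ge h^2/4\ge3c/2\ge z$.
If $h>3$, then $h-c\ge3-\rho(3)\ge3/2$, so $(h-c)^2\ge9/4\ge z$.
This proves the claim.
As $z\le3/2$, Lemma~\ref{lem:k}(a) gives $k(h-c)\ge z/18$. Hence
\[
\frac{\Delta g_-}{2h}\ge4c(1+c)\cdot\frac z{18}=\frac{c^2}3.\qedhere
\]
\end{proof}

\subsection{One Gamma Variable}

\begin{proposition}
\label{prop:scalar}
For $\tau\in\R$, $m>0$ and $y\ge0$, let
\[
H_\tau(m,y):=\PP\big(m\,\varphi_{y/m}(U)\le\tau\big),\qquad U\sim p_m.
\]
If $m<m'$ and $y\ge y'\ge0$, then $H_\tau(m,y)\le H_\tau(m',y')$.
The inequality is strict whenever its right side is positive.
\end{proposition}

\begin{proof}
Fix $\tau$, and write $H=H_\tau$ and $\delta=y/m$.
The function $H$ is continuous, since each level set of $\varphi_\delta$ has at most two points.
Suppose $H(m,y)>0$.
Then the equation $m\varphi_{y/m}(u)=\tau$ has two roots $u_-<u_+$, with $\varphi_\delta'(u_-)<0<\varphi_\delta'(u_+)$.
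They depend smoothly on $(m,y)$, and $H=F_m(u_+)-F_m(u_-)$.

At either root $u$, define
\[
\omega:=-\frac{\lambda\,r'(\delta-u)}{\varphi_\delta'(u)},
\qquad\text{so that}\qquad
1-\omega=\frac{(1-\lambda)\,r'(u)}{\varphi_\delta'(u)}.
\]
Then
\[
\omega-\lambda=-\lambda(1-\lambda)\,\frac{e^{\delta-u}+e^u-2}{\varphi_\delta'(u)}.
\]
The numerator is at least $2e^{\delta/2}-2\ge0$, so the values at the two roots satisfy
\begin{equation}
\label{eq:omega}
\omega_-\ge\lambda\ge\omega_+.
\end{equation}
Using $r=vr'$, we have
\[
\frac{\partial_\delta\varphi_\delta(u)}{\varphi_\delta'(u)}=-\omega,
\qquad
\frac{\varphi_\delta(u)}{\varphi_\delta'(u)}=-\omega\,v(\delta-u)+(1-\omega)\,v(u).
\]
Implicit differentiation of $m\varphi_{y/m}(u)=\tau$ therefore gives $m\,\partial_yu=\omega$ and
\[
m\,\partial_mu=\frac{\delta\,\partial_\delta\varphi_\delta(u)-\varphi_\delta(u)}{\varphi_\delta'(u)}=-v(u)-\omega\,g_\delta(u).
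\]
We now use the notation of Lemma~\ref{lem:endpoints}.
By \eqref{eq:dF}, \eqref{eq:omega} and $g_\pm\ge0$,
\begin{align*}
m\,\partial_yH&=p_+\omega_+-p_-\omega_-\le\lambda(p_+-p_-)\le0,\\
m\,\partial_mH&=p_-(w_-+\omega_-g_-)-p_+(w_++\omega_+g_+)\\
&\ge p_-(w_-+\lambda g_-)-p_+(w_++\lambda g_+)>0.
\end{align*}
The last inequality is a convex combination of the two strict inequalities in Lemma~\ref{lem:endpoints}.

These signs hold wherever $H>0$.
Starting from such a point and increasing $m$ or decreasing $y$, the continuous function $H$ does not decrease while it is positive, so it stays positive.
Hence $H$ is nondecreasing in $m$ and nonincreasing in $y$ everywhere.
If $H(m',y')>0$, then $\partial_mH(m',y')>0$, and so $H(m,y)\le H(m,y')<H(m',y')$.
\end{proof}

\subsection{Sums with Random Shifts}

All four of our models will be put in the following form.

\begin{proposition}
\label{prop:sum}
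Fix integers $d\ge1$ and $q\ge0$, subsets $I_1,\dots,I_d$ of $\{1,\dots,q\}$, and pairs $(a_i,b_i)$, $1\le i\le q$, that satisfy the assumptions of Lemma~\ref{lem:beta}.
Let $\Phi:[0,\infty)^q\to[0,\infty)$ be continuous, convex and nondecreasing in each coordinate, with $\Phi(0)=0$.
For $m>\max\{0,a_1,\dots,a_q\}$, let $U_1,\dots,U_d,V_1,\dots,V_q$ be independent, with $U_j\sim p_m$ and $e^{-V_i}\sim\mathrm{Beta}(m-a_i,b_i)$. Set
\[
T_m:=m\sum_{j=1}^d\varphi_{\delta_j}(U_j)+m\,\Phi(V_1,\dots,V_q),\qquad \delta_j:=\sum_{i\in I_j}V_i.
\]
Then $T_m\succ T_{m'}$ whenever $m<m'$.
\end{proposition}

\begin{proof}
Let $Y=(mV_i)_{i\le q}$, and let $Y'$ be the corresponding vector for $m'$.
By Lemma~\ref{lem:beta} and independence, we may couple them so that $Y\ge Y'$ coordinatewise.
Then $y_j:=\sum_{i\in I_j}Y_i$ is at least $y_j':=\sum_{i\in I_j}Y_i'$.
The assumptions on $\Phi$ give
\[
m\,\Phi(Y/m)\ge m\,\Phi(Y'/m)\ge m'\,\Phi(Y'/m').
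\]
Given $(Y,Y')$, the $d$ terms $m\varphi_{\delta_j}(U_j)$ are independent, with distribution functions $\tau\mapsto H_\tau(m,y_j)$.
The same holds for $m'$ with $H_\tau(m',y_j')$.
By Proposition~\ref{prop:scalar}, we may couple the terms with $j\ge2$ so that each term for $m$ is at least the corresponding term for $m'$.

Let $C\ge C'$ denote what remains of $T_m$ and $T_{m'}$ after the term $j=1$ is removed. For $t>0$,
\[
\PP(T_m\le t)=\E\,H_{t-C}(m,y_1)\le\E\,H_{t-C'}(m,y_1)\le\E\,H_{t-C'}(m',y_1')=\PP(T_{m'}\le t).
\]
The last probability is positive, because all the $U_j$ and $V_i$ are simultaneously close to $0$ with positive probability.
So $H_{t-C'}(m',y_1')>0$ with positive probability, and Proposition~\ref{prop:scalar} makes the second inequality strict.
\end{proof}

As $m\to\infty$, the variables $\sqrt m\,U_j$ converge in law to $\mathcal N(0,1)$, and $2mV_i$ converges in law to $\chi^2_{2b_i}$.
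Since $r(u)=u^2/2+O(|u|^3)$ near $0$, it follows that
\begin{equation}
\label{eq:limit}
2m\,\varphi_{\delta_j}(U_j)-mU_j^2\to0\quad\text{and}\quad m\,r(V_i)\to0\qquad\text{in probability}.
\end{equation}
These facts will identify the chi-squared limits.

\section{Gaussian and Gamma estimation in stochastic order}
\label{sec:gaussian}

\subsection{Reduction to the Standard Gaussian}

The Gaussian MLE commutes with the invertible affine maps that preserve the model, and KL divergence is invariant under such maps.
As in \cite{SY25}, we may therefore take $P_*=\mathcal N(0,I_d)$.
If the fitted law is $\mathcal N(\widehat\mu,S)$, then
\begin{equation}
\label{eq:KL}
\begin{aligned}
2L_n^1&=\tr S^{-1}+\widehat\mu^\top S^{-1}\widehat\mu+\log\det S-d,\\
2L_n^0&=\tr S+\|\widehat\mu\|^2-\log\det S-d.
\end{aligned}
\end{equation}
In the centered model, $\widehat\mu=0$ and $nS\sim\mathrm{Wishart}_d(n,I_d)$.
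With unknown mean, $\sqrt n\,\widehat\mu\sim\mathcal N(0,I_d)$ is independent of $nS\sim\mathrm{Wishart}_d(n-1,I_d)$; see \cite[Lemma 3.7]{SY25}.

\subsection{A Nearest-Neighbor Representation for Wishart Matrices}

\begin{lemma}[{\cite[Theorem 3.2.10]{Mui82}}]
\label{lem:block}
Let $W\sim\mathrm{Wishart}_d(N,I_d)$ with $N\ge d\ge2$. Then
\[
W=\begin{pmatrix}W_0&W_0^{1/2}\xi\\ \xi^\top W_0^{1/2}&\|\xi\|^2+A\end{pmatrix},
\]
where $W_0\sim\mathrm{Wishart}_{d-1}(N,I_{d-1})$, $\xi\sim\mathcal N(0,I_{d-1})$ and $A\sim\chi^2_{N-d+1}$ are independent.
\end{lemma}

\begin{lemma}
\label{lem:rotate}
Let $W\sim\mathrm{Wishart}_d(N,I_d)$ with $N\ge d$, and let $\xi\sim\mathcal N(0,I_d)$ be independent of $W$.
There is a function $\widetilde W$ of $(W,\xi)$ that has the same law and the same eigenvalues as $W$, is independent of $\xi$, and satisfies
\[
\xi^\top W^{-1}\xi=\|\xi\|^2\,(\widetilde W^{-1})_{dd}.
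\]
\end{lemma}

\begin{proof}
Choose an orthogonal matrix $O$, measurably in $\xi$, with $O\xi=\|\xi\|e_d$, and set $\widetilde W=OWO^\top$.
By orthogonal invariance, the conditional law of $\widetilde W$ given $\xi$ is the law of $W$.
\end{proof}

\begin{proposition}
\label{prop:chain}
Let $W\sim\mathrm{Wishart}_d(N,I_d)$ with $N\ge d$.
Let $A_j\sim\chi^2_{N-j+1}$ for $1\le j\le d$ and $B_j\sim\chi^2_j$ for $1\le j<d$ be independent.
Then the following four identities hold jointly in law:
\begin{align*}
\tr W&=\sum_{j=1}^dA_j+\sum_{j=1}^{d-1}B_j,
&\det W&=\prod_{j=1}^dA_j,\\
\tr W^{-1}&=\sum_{j=1}^d\frac1{A_j}+\sum_{j=1}^{d-1}\frac{B_j}{A_jA_{j+1}},
&(W^{-1})_{dd}&=\frac1{A_d}.
\end{align*}
\end{proposition}

\begin{proof}
We use induction on $d$, the case $d=1$ being immediate.
For $d\ge2$, decompose $W$ as in Lemma~\ref{lem:block}, and put $A_d=A$ and $B_{d-1}=\|\xi\|^2$.
The Schur complement of $W_0$ is $A_d$, so
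\begin{align*}
\tr W&=\tr W_0+A_d+B_{d-1},&\det W&=A_d\det W_0,\\
\tr W^{-1}&=\tr W_0^{-1}+\frac{1+\xi^\top W_0^{-1}\xi}{A_d},&(W^{-1})_{dd}&=\frac1{A_d}.
\end{align*}
Apply Lemma~\ref{lem:rotate} to $(W_0,\xi)$.
The resulting matrix $\widetilde W_0$ is independent of $(A_d,B_{d-1})$.
It has the same trace, determinant and inverse trace as $W_0$, and
\[
\xi^\top W_0^{-1}\xi=B_{d-1}\,(\widetilde W_0^{-1})_{d-1,d-1}.
\]
Substituting the four identities for $\widetilde W_0$ gives those for $W$.
\end{proof}

\subsection{Known mean: representation and monotonicity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=n/2$, and apply Proposition~\ref{prop:chain} to $W=nS$ with $N=n$.
The degrees of freedom of $A_j$ and $B_{j-1}$ add up to $n$, so we pair these two variables.
With $B_0=0$ and $V_0=V_d=0$, define
\[
U_j:=\log\frac{A_j+B_{j-1}}n\quad(1\le j\le d),
\qquad
V_j:=\log\Big(1+\frac{B_j}{A_{j+1}}\Big)\quad(1\le j<d).
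\]
All these variables are independent, with $U_j\sim p_m$ and $e^{-V_j}\sim\mathrm{Beta}(m-j/2,\,j/2)$.
Also $A_j=ne^{U_j-V_{j-1}}$.
Set $\delta_j=V_{j-1}+V_j$.
Grouping the term $B_j/(A_jA_{j+1})$ with $1/A_j$, we find that, jointly in law,
\[
\tr S=\sum_{j=1}^de^{U_j},\qquad
\tr S^{-1}=\sum_{j=1}^de^{\delta_j-U_j},\qquad
\log\det S=\sum_{j=1}^dU_j-\sum_{j=1}^{d-1}V_j.
\]
Since $\sum_j\delta_j=2\sum_jV_j$, the formulas \eqref{eq:KL} become
\[
2L_n^1=\sum_{j=1}^dr(\delta_j-U_j)+\sum_{j=1}^{d-1}V_j,
\qquad
2L_n^0=\sum_{j=1}^dr(U_j)+\sum_{j=1}^{d-1}V_j.
\]
Consequently
\begin{equation}
\label{eq:known}
nL_n^\lambda\;\stackrel{\mathrm{law}}=\;m\sum_{j=1}^d\varphi_{\delta_j}(U_j)+m\sum_{j=1}^{d-1}V_j.
\end{equation}
This is the variable $T_m$ of Proposition~\ref{prop:sum}, with $q=d-1$, $a_j=b_j=j/2$ and $\Phi(V)=\sum_jV_j$.
The required condition $m>(d-1)/2$ holds for $n\ge d$.
This proves the first relation in \eqref{eq:main}.

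By \eqref{eq:limit} and \eqref{eq:known}, $2nL_n^\lambda$ converges in law to a chi-squared variable with $d+\sum_{j<d}j=\nu$ degrees of freedom.
Each tail probability decreases strictly and so exceeds its limit, which is the second relation.
\end{proof}

\subsection{Unknown mean: representation and monotonicity}

The sample mean supplies one more variable $B_d$, while each $A_j$ loses a degree of freedom.
We therefore pair the variables in the opposite direction.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $m=n/2$, $W=nS$ and $\xi=\sqrt n\,\widehat\mu$, and put $B_d=\|\xi\|^2$.
Apply Lemma~\ref{lem:rotate} to $(W,\xi)$, and then Proposition~\ref{prop:chain} to $\widetilde W$ with $N=n-1$.
We obtain independent variables $A_j\sim\chi^2_{n-j}$ and $B_j\sim\chi^2_j$, for $1\le j\le d$.
Jointly in law, the first three identities of that proposition hold together with
\[
\|\widehat\mu\|^2=B_d/n,\qquad\widehat\mu^\top S^{-1}\widehat\mu=B_d/A_d.
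\]
With $V_0=0$, define for $1\le j\le d$
\[
U_j:=\log\frac{A_j+B_j}n,\qquad V_j:=\log\Big(1+\frac{B_j}{A_j}\Big),\qquad\delta_j:=V_{j-1}+V_j.
\]
As before, the $U_j$ and $V_j$ are independent, with $U_j\sim p_m$ and $e^{-V_j}\sim\mathrm{Beta}(m-j/2,\,j/2)$.
Now $A_j=ne^{U_j-V_j}$.
Grouping $B_j/(A_jA_{j+1})$ with $1/A_{j+1}$ gives
\begin{align*}
\tr S+\|\widehat\mu\|^2&=\sum_{j=1}^de^{U_j},&\log\det S&=\sum_{j=1}^d(U_j-V_j),\\
\tr S^{-1}&=\sum_{j=1}^de^{\delta_j-U_j},&\widehat\mu^\top S^{-1}\widehat\mu&=e^{V_d}-1.
\end{align*}
This time $\sum_j\delta_j=2\sum_jV_j-V_d$, so \eqref{eq:KL} yields
\[
nL_n^\lambda\;\stackrel{\mathrm{law}}=\;m\sum_{j=1}^d\varphi_{\delta_j}(U_j)+m\Big(\sum_{j=1}^dV_j+\lambda\,r(V_d)\Big).
\]
The expression in parentheses is an admissible $\Phi$ in Proposition~\ref{prop:sum}, and $m>d/2$ for $n\ge d+1$.
This proves the first relation in \eqref{eq:main}.
The second follows from \eqref{eq:limit}, since the limit has $d+\sum_{j\le d}j=d(d+3)/2$ degrees of freedom.
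\end{proof}

\subsection{Gamma Distributions and Linear Regression}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Let $m=n\alpha$. The MLE is $\widehat\theta_n=m^{-1}\sum_iX_i$, so $U:=\log(\widehat\theta_n/\theta_*)\sim p_m$.
We have
\[
\KL\big(\mathrm{Gamma}(\alpha,\theta)\,\|\,\mathrm{Gamma}(\alpha,\theta')\big)=\alpha\,r\big(\log(\theta/\theta')\big),
\]
and hence $nL_n^\lambda=m\,\varphi_0(U)$.
Apply Proposition~\ref{prop:sum} with $d=1$ and $q=0$, followed by \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
By invariance we may take $\Sigma_*=I_d$, $\beta_*=0$ and $\sigma_*=1$.
The covariates and responses then have Gram matrix $W\sim\mathrm{Wishart}_{d+1}(n,I_{d+1})$.
In the notation of Lemma~\ref{lem:block}, $\widehat\beta_n=W_0^{-1/2}\xi$ is independent of $n\widehat\sigma_n^2=A\sim\chi^2_{n-d}$, and
\[
2L_n^{\mathrm{reg}}=\frac{1+\|\widehat\beta_n\|^2}{\widehat\sigma_n^2}+\log\widehat\sigma_n^2-1.
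\]
Let $m=n/2$ and $V_1:=\log(1+\|\widehat\beta_n\|^2)$.
By Lemma~\ref{lem:rotate} and Proposition~\ref{prop:chain}, $\|\widehat\beta_n\|^2$ is distributed as a ratio $\chi^2_d/\chi^2_{n-d+1}$ of independent variables.
Thus $e^{-V_1}\sim\mathrm{Beta}(m-\frac{d-1}2,\frac d2)$.
Moreover $\widehat\sigma_n^2$ has the law of $e^{U-V_2}$, where $U\sim p_m$ and $e^{-V_2}\sim\mathrm{Beta}(m-\frac d2,\frac d2)$ are independent of each other and of $V_1$.
Hence
\[
nL_n^{\mathrm{reg}}\;\stackrel{\mathrm{law}}=\;m\,r(V_1+V_2-U)+mV_1.
\]
Both Beta laws satisfy the assumptions of Lemma~\ref{lem:beta}.
So Proposition~\ref{prop:sum} applies with $\lambda=1$ and a single variable $U$.
By \eqref{eq:limit}, the limit law of $2nL_n^{\mathrm{reg}}$ is $\chi^2_{d+1}$.
\end{proof}

\section{Complete monotonicity of the rescaled risk}
\label{sec:cm}

We follow the Laplace transform method of \cite[Section 4]{SY25}.
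There the relevant kernels are shown to be positive.
To gain the factor $x$, we show that the kernel of $\mathcal E$ is increasing.

For $\kappa\ge0$ and $\eta\ge\gamma\ge\kappa+1$, let
\[
Q_{\kappa,\gamma,\eta}(m):=m\Big(\psi(m-\kappa)-\log m+\frac{\eta}{m-\gamma}\Big),\qquad m>\gamma.
\]
The formulas in \cite[Theorems 1.1--1.3]{SY25} state that
\begin{equation}
\label{eq:means}
x\,\mathcal E(x)=
\begin{cases}
\sum_{j=0}^{d-1}Q_{j/2,\,(d+1)/2,\,(d+1)/2}(x/2)&\text{for a Gaussian with known mean},\\[4pt]
\sum_{j=1}^{d}Q_{j/2,\,(d+2)/2,\,(d+3)/2}(x/2)&\text{for a Gaussian with unknown mean},\\[4pt]
Q_{0,1,1}(\alpha x)&\text{for the Gamma scale model}.
\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cm}]
Combine \eqref{eq:binet} with the identity $\log\frac m{m-\kappa}=\int_0^\infty e^{-mt}\frac{e^{\kappa t}-1}t\,dt$.
This gives $Q_{\kappa,\gamma,\eta}(m)=m\int_0^\infty e^{-mt}J(t)\,dt$, where
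\[
J(t):=\eta e^{\gamma t}-\int_0^\kappa e^{st}\,ds-e^{\kappa t}\Big(\frac12+\frac{k(t)}t\Big).
\]
Both $J$ and $J'$ are $O(e^{\gamma t})$ on $(0,\infty)$, so for $m>\gamma$ we may integrate by parts:
\begin{equation}
\label{eq:parts}
Q_{\kappa,\gamma,\eta}(m)=\Big(\eta-\kappa-\frac12\Big)+\int_0^\infty e^{-mt}J'(t)\,dt.
\end{equation}
Lemma~\ref{lem:k}(b) gives $k(t)/t\le1/2$, and termwise differentiation using \eqref{eq:partial} gives $(k(t)/t)'\le1/12$.
Therefore
\[
J'(t)\ge\eta\gamma e^{\gamma t}-e^{\kappa t}\Big(\frac{\kappa^2}2+\kappa+\frac1{12}\Big)
\ge e^{\kappa t}\Big((\kappa+1)^2-\frac{\kappa^2}2-\kappa-\frac1{12}\Big)>0.
\]
In the three cases of \eqref{eq:means}, the constants in \eqref{eq:parts} add up to $d(d+1)/4$, $d(d+3)/4$ and $1/2$.
Each of these equals $\nu/2$.
So $x\,\mathcal E(x)-\nu/2$ is the Laplace transform of a strictly positive function, and differentiating under the integral gives the stated signs.
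\end{proof}

\end{document}
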